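# A One-Inequality Convergence Proof for the Iterated ℓ₁ Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex regularizers are often minimized by solving a sequence of weighted ℓ₁ problems. For linearly constrained problems, Ochs, Dosovitskiy, Brox and Pock proved that this scheme decreases the energy, stays bounded under coercivity, and accumulates only at stationary points. We derive all three statements from one inequality, which compares the energy of the next iterate with that of an arbitrary feasible point. Its proof consists of adding three lines. Besides elementary analysis, the only other ingredient is the standard Lagrange multiplier rule, whose proof is included. The Lipschitz and second-order assumptions of the original theorem are not needed.

## 1. Introduction

A reweighting algorithm minimizes one function in order to decrease another. Its convergence proof therefore has to carry information from the convex subproblems back to the non-convex energy.

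For iteratively reweighted ℓ₁ minimization (IRL1), this is usually done with derivatives. Ochs et al. [8] transfer subgradients, which requires showing that consecutive weights approach each other. The shortest general argument we know, due to Razaviyayn, Hong and Luo [10], transfers directional derivatives from a majorizing function to the energy.

In this paper, the transfer is made with function values, before any limit is taken.

- We prove a comparison inequality in which the subproblem no longer appears (Lemma 1).
- Evaluated at the current iterate, it gives descent. Its limit along a subsequence is the defining inequality of a constrained critical point.
- We recover Propositions 1–3 of [8] in full, under weaker assumptions.

## 2. Related work

IRL1 was popularized by Candès, Wakin and Boyd [2] and analyzed for ℓ₂-ℓₚ problems by Chen and Zhou [4]. Ochs et al. [8] extended that analysis to non-smooth convex terms and linear constraints. Their proof uses the optimality system of every subproblem, a lemma on the weights that assumes a Hessian condition, and a closedness property of the subdifferential from [1]. The journal version [9] obtains convergence of the whole sequence under further hypotheses, including the Kurdyka–Łojasiewicz property. We do not treat that statement.

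A shorter route comes from majorization-minimization; see [10, Theorem 1] and, for related results, [11]. One shows that an accumulation point minimizes its own majorizer and then applies a first-order condition. Lu [6, Theorem 3.1] argues this way for unconstrained regularized ℓₚ problems with a smooth data term. Yurtsever and Sra [13] bound the optimality gap of the subproblem by the decrease in energy. The first two lines in our proof of Lemma 1 are the standard estimate behind these works.

Comparing the next iterate with an arbitrary point is also an established idea. It occurs for Bregman proximal methods [3], and two-sided model errors are the basis of [5]. The closest relative of Lemma 1 is Mairal's bound $f(x^{k+1})\le f(y)+\frac L2\|y-x^k\|^2$ [7]. It assumes that the difference between majorizer and energy has a Lipschitz gradient. For IRL1, this difference generally has kinks on the coordinate hyperplanes. Our observation is that a second use of concavity, in the variable $|x|$, gives a bound of this type with no smoothness assumption, and that this bound carries the whole analysis.

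## 3. The constrained problem and its stationary points

Let $\mathcal H=\mathbb R^n$, with non-negative orthant $\mathcal H_+$. Let $A\colon\mathcal H\to\mathbb R^m$ be linear and let $C=\{x: Ax=b\}$. The problem of [8] is

$$\min_{x\in C}F(x),\qquad F(x)=F_1(x)+F_2(|x|),\tag{1}$$

where $|x|$ is taken coordinate-wise. We assume that:

- $F_1\colon\mathcal H\to\mathbb R$ is convex, hence continuous;
- $F_2\colon\mathcal H_+\to\mathbb R$ is continuous, concave and non-decreasing in each coordinate;
- $F$ is bounded below.

In [8], $F$ is real-valued and both terms are Lipschitz, so these assumptions hold there.

Following [1, Definition 2.4], a point $x^*\in C$ is *critical* if

$$F(y)\ge F(x^*)-o(\|y-x^*\|)\qquad\text{as }y\to x^*\text{ in }C.\tag{2}$$

Let $\mathcal L_F(x,q)=F(x)-\langle q,Ax-b\rangle$. A point $x^*\in C$ is *stationary* if, for some $q\in\mathbb R^m$,

$$\mathcal L_F(y,q)\ge \mathcal L_F(x^*,q)-o(\|y-x^*\|)\qquad\text{as }y\to x^*\text{ in }\mathcal H.\tag{3}$$

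This is the condition $0\in\partial\mathcal L_F$ of [8], with the Fréchet subdifferential of [1]. It implies the same condition for the limiting and Clarke subdifferentials, which are larger.

### 3.1. The reweighted ℓ₁ iteration

A vector $w$ is a *supergradient* of $F_2$ at $s\in\mathcal H_+$, written $w\in\overline\partial F_2(s)$, if

$$F_2(t)\le F_2(s)+\langle w,t-s\rangle\qquad\text{for all }t\in\mathcal H_+.\tag{4}$$

Taking $t=s+e_i$ shows that $w_i\ge0$, so $\langle w,|x|\rangle=\sum_i|w_ix_i|$. The algorithm of [8] is therefore

$$w^k\in\overline\partial F_2(|x^k|),\qquad x^{k+1}\in\operatorname*{arg\,min}_{x\in C}\;F_1(x)+\langle w^k,|x|\rangle.\tag{5}$$

Throughout, $(x^k)$ is any sequence generated by (5). We take $x^0\in C$; otherwise, start the sequence at $x^1$.

### 3.2. Convergence analysis

We first prove the comparison inequality. We then deduce, with the numbering of [8]:

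1. descent and convergence of the energies;
2. existence of accumulation points;
3. stationarity of accumulation points.

**Lemma 1.** *For every $k$, every $y\in C$ and every $v\in\overline\partial F_2(|y|)$,*

$$F(x^{k+1})\le F(y)+\langle w^k-v,\;|y|-|x^k|\rangle.\tag{6}$$

*Proof.* Use (5) once and (4) twice:

$$\begin{aligned}
F_1(x^{k+1})&\le F_1(y)+\langle w^k,|y|-|x^{k+1}|\rangle,\\
F_2(|x^{k+1}|)&\le F_2(|x^k|)+\langle w^k,|x^{k+1}|-|x^k|\rangle,\\
F_2(|x^k|)&\le F_2(|y|)+\langle v,|x^k|-|y|\rangle.
\end{aligned}\tag{7}$$

The sum of these inequalities is (6). □

**Proposition 1.** *The energies $F(x^k)$ are non-increasing and have a finite limit.*

*Proof.* Put $y=x^k$ and $v=w^k$ in (6), and recall that $F$ is bounded below. □

**Proposition 2.** *If $F(x)\to\infty$ as $\|x\|\to\infty$ in $C$, then $(x^k)$ is bounded and so has an accumulation point.*

*Proof.* The iterates lie in the bounded set $\{x\in C:F(x)\le F(x^0)\}$. □

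For stationarity, [8] assumes this coercivity and two more conditions:

- **(C1)** $F_2$ is $C^2$ on $\mathcal H_+$, and its Hessian form is negative definite on a fixed subspace and zero on the orthogonal complement.
- **(C2)** The map $x\mapsto F_2(|x|)$ is a convex function plus a $C^1$ function.

From (C1) we keep only that $F_2$ is $C^1$. Its gradient then satisfies (4) at every point of $\mathcal H_+$. As in [8, Eqs. (7), (11)], the weights in this case are $w^k=\nabla F_2(|x^k|)$, also on the boundary of the orthant (see Remark 2).

Under (C2), the two notions (2) and (3) agree by the Lagrange multiplier rule [1, Eq. (2.8)]. This standard fact does not involve the algorithm. For completeness, we prove the direction we need.

**Lemma 2 (multiplier rule).** *Let $F=g+h$, where $g\colon\mathcal H\to\mathbb R$ is convex and $h$ is differentiable at $x^*$. If $x^*$ is critical, then it is stationary.*

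*Proof.* Moving an affine function from $h$ to $g$, we may assume $h(x^*)=0$ and $h(y)=o(\|y-x^*\|)$. The function $\psi(z)=g(x^*+z)-g(x^*)$ is convex and vanishes at $0$. For $z\in\ker A$, convexity and (2) give
$$\psi(z)\ge\liminf_{t\downarrow0}\psi(tz)/t\ge0.$$
The Hahn–Banach theorem [12, Theorem III.5] says that a linear functional on a subspace, dominated there by a finite convex function on $\mathcal H$, has a linear extension dominated everywhere. Applied to the zero functional on $\ker A$, it yields $p\perp\ker A$ with $\langle p,\cdot\rangle\le\psi$. Write $p=A^\top q$. Then
$$\mathcal L_F(y,q)-\mathcal L_F(x^*,q)=\psi(y-x^*)-\langle p,y-x^*\rangle+h(y)\ge h(y),$$
which gives (3). □

**Proposition 3.** *Let $F_2$ be $C^1$ on $\mathcal H_+$ and $w^k=\nabla F_2(|x^k|)$. Then every accumulation point $x^*$ of $(x^k)$ is critical. Under (C2), it is stationary.*

*Proof.* Let $x^{k_j}\to x^*$. Then $x^*\in C$, and $F(x^k)\to F(x^*)$ by Proposition 1 and continuity. For fixed $y\in C$, the limit of (6) along $(k_j)$ is

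$$F(x^*)\le F(y)+\big\langle\nabla F_2(|x^*|)-\nabla F_2(|y|),\;|y|-|x^*|\big\rangle.\tag{8}$$

As $y\to x^*$, the first factor of the inner product tends to zero, and the second has norm at most $\|y-x^*\|$. This proves (2). Under (C2), Lemma 2 turns it into (3). □

This completes the proof of the theorem of [8]. The following remarks are not needed for it.

**Remark 1.** Condition (C2) can be dropped as well. Put $w^*=\nabla F_2(|x^*|)\ge0$ and $g=F_1+\langle w^*,|\cdot|\rangle$, which is convex. Then $h=F-g$ satisfies
$$h(y)-h(x^*)=F_2(|y|)-F_2(|x^*|)-\langle w^*,|y|-|x^*|\rangle=o(\|y-x^*\|),$$
so Lemma 2 applies. Its proof gives $A^\top q\in\partial g(x^*)$. By the convex sum rule, this is the explicit condition $A^\top q\in\partial F_1(x^*)+w^*\cdot\partial|x^*|$, with a coordinate-wise product.

**Remark 2.** The convention on the weights is necessary, here and in [8]. Take $n=1$, $A=0$, $b=0$, $F_1(x)=2|x-1|$ and $F_2(s)=s$. At the boundary point $s=0$, the number $3$ satisfies (4). With that weight the iteration stays at $0$, although $\partial F(0)=[-3,-1]$.

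### 3.3. Comparison with earlier proofs

Relative to [8], we need no optimality system for the subproblems, no lemma showing $w^{k+1}-w^k\to0$, and no closedness of the subdifferential. The Hessian condition disappears along with that lemma.

To obtain the same theorem from [10], one constructs the majorizers, proves descent, and takes four more steps:

1. Pass to the limit to show that $x^*$ minimizes its own majorizer.
2. Deduce that this majorizer has non-negative derivatives in feasible directions.
3. Verify that these derivatives agree with those of $F$. This is assumption (A3) of [10], and here it calls for a chain rule for $F_2(|\cdot|)$.
4. Apply a multiplier rule.

Our proof keeps one limit and the multiplier rule. The third line of (7) replaces steps 2 and 3, because the limit (8) is already a statement about $F$. Up to and including (2), we compute no directional derivative and use only the continuity of $F_1$. Since the argument of [10] is itself short, this saving is smaller than the one over [8].

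## 4. Computer vision applications

The models for denoising, deconvolution, optical flow and depth fusion in [8] are based on the energy

$$F(x)=\|Tx-f\|_r^r+\sum_i\Lambda_i\,\varphi(|x_i|).\tag{9}$$

Here $T$ is linear, $r\ge1$ and $\Lambda\in\mathcal H_+$. The potential is $\varphi(s)=(s+\varepsilon)^p$ with $0<p<1$ and $\varepsilon>0$, or $\varphi(s)=\log(1+\beta s)$ with $\beta>0$. The gradient of $F_2$ is Lipschitz on $\mathcal H_+$, with respective constants

$$M=\|\Lambda\|_\infty\,p(1-p)\,\varepsilon^{p-2}\qquad\text{and}\qquad M=\|\Lambda\|_\infty\,\beta^2.$$

**Corollary 1.** *For the energy (9),*

$$F(x^{k+1})\le\inf_{y\in C}\big(F(y)+M\|y-x^k\|^2\big).\tag{10}$$

*Every accumulation point $x^*$ is stationary and globally minimizes $F+M\|\cdot-x^*\|^2$ on $C$. If $\ker T\cap\ker\operatorname{diag}(\Lambda)\cap\ker A=\{0\}$, then an accumulation point exists.*

*Proof.* Lemma 1 and the Cauchy–Schwarz inequality give (10). In the same way, (8) gives the minimality of $x^*$. The function $t\mapsto\varphi(|t|)-\varphi'(0)|t|$ is $C^1$, so (C2) holds and Proposition 3 gives stationarity.

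All terms in (9) are non-negative and $\varphi(s)\to\infty$ as $s\to\infty$. Hence the linear map $x\mapsto(Tx,\operatorname{diag}(\Lambda)x,Ax)$ is bounded on each sublevel set of $F$ in $C$. The kernel condition, taken from [8, Lemma 2], makes this map injective. These sublevel sets are therefore bounded, and Proposition 2 applies. □

Thus one convex IRL1 step brings the energy at least as low as the optimal value of a proximal subproblem for $F$ itself. Quadratic data terms are covered, although they are not globally Lipschitz.

## 5. Conclusion

The convergence theorem of Ochs et al. follows from one comparison of energies, obtained from the minimality of the new iterate and two uses of concavity. Descent is a special case of this comparison, and criticality is its limit. The only smoothness required is continuity of the gradient of the concave term.

## References

Numbered statements are cited from the arXiv version where one is listed.

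[1] M. Artina, M. Fornasier, and F. Solombrino. Linearly constrained nonsmooth and nonconvex minimization. *SIAM Journal on Optimization*, 23(3), 2013. arXiv:1201.6069.

[2] E. J. Candès, M. B. Wakin, and S. Boyd. Enhancing sparsity by reweighted ℓ₁ minimization. *Journal of Fourier Analysis and Applications*, 14, 2008.

[3] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3), 1993.

[4] X. Chen and W. Zhou. Convergence of the reweighted ℓ₁ minimization algorithm for ℓ₂-ℓₚ minimization. *Computational Optimization and Applications*, 59, 2014.

[5] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. *Mathematical Programming*, 185, 2021. arXiv:1610.03446.

[6] Z. Lu. Iterative reweighted minimization methods for ℓₚ regularized unconstrained nonlinear programming. *Mathematical Programming*, 147, 2014. arXiv:1210.0066.

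[7] J. Mairal. Optimization with first-order surrogate functions. In *International Conference on Machine Learning*, 2013. arXiv:1305.3120.

[8] P. Ochs, A. Dosovitskiy, T. Brox, and T. Pock. An iterated ℓ₁ algorithm for non-smooth non-convex optimization in computer vision. In *IEEE Conference on Computer Vision and Pattern Recognition*, 2013.

[9] P. Ochs, A. Dosovitskiy, T. Brox, and T. Pock. On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision. *SIAM Journal on Imaging Sciences*, 8(1):331–372, 2015.

[10] M. Razaviyayn, M. Hong, and Z.-Q. Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization*, 23(2), 2013. arXiv:1209.2385.

[11] E. D. Schifano, R. L. Strawderman, and M. T. Wells. Majorization-minimization algorithms for nonsmoothly penalized objective functions. *Electronic Journal of Statistics*, 4:1258–1299, 2010.

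[12] M. Reed and B. Simon. *Methods of Modern Mathematical Physics I: Functional Analysis*. Academic Press, revised edition, 1980.

[13] A. Yurtsever and S. Sra. CCCP is Frank-Wolfe in disguise. In *Advances in Neural Information Processing Systems*, 2022. arXiv:2206.12014.
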